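# The Price of One More Predicate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiclassification paradigm of Jain, Martin and Stephan, a classifier reads a text for a language and has to decide, in the limit, finitely many predicates together. Given a class of languages and a set of predicates, let $m(n)$ be the least number of mind changes with which all tasks of $n$ predicates can be solved. We determine exactly which functions $m$ occur. For finite bounds, they are the nondecreasing functions for which $m(n)/n$ is nonincreasing. For ordinal bounds, they are the solutions of $m(n)\le m(n+1)\le m(n)\oplus\lfloor m(n)/n\rfloor$, for a suitable division of ordinals. It follows that from some point on, every further predicate has exactly the same cost, and that a single computable classifier is optimal for all lengths of tasks. A finite cost per predicate is always an integer, and is already incurred by deciding only the parity of the predicates. Consistent classifiers obey no such law: every nondecreasing function with values at least 4 is the exact cost of some class, and an optimal consistent classifier need not exist.

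**Keywords.** Multiclassification; Mind change complexity; Ordinal counters; Direct sums; Inductive inference.

## 1 Introduction

A procedure that works in the limit [Gol67] may withdraw its answers, and the number of withdrawals is a standard measure of its efficiency. This number can be bounded by a constant [CS83] or, more liberally, by an ordinal that is counted down at every mind change [FS93]. Jain, Martin and Stephan [JMS13] applied the first measure to *multiclassification*. Here the procedure receives a finite list of predicates, called a task, and has to converge to their truth values for the language being presented. Most of their results concern bounds that do not depend on the task. In two of them, Theorems 12 and 21, the bound grows with the length of the task. In both, the growth is caused by the requirement that the classifier be consistent.

We ask how the cost can grow when nothing is required of the classifier except success. Let $m(n)$ be the optimal bound for tasks of length $n$. If one predicate costs $k$ mind changes then $n$ predicates cost at most $kn$. They may cost much less, since one mind change can correct many answers. Can they cost about $\log n$, or $3n/2$, or $n+\sqrt n$? Moreover, $m(n)$ is defined by choosing the best classifier separately for each $n$. Can one program attain all these optima? As neither the class nor the predicates are assumed to have an effective description, one might expect that diagonalisation produces nearly any rate of growth and rules out an optimal program.

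The opposite is true. We show that a function is the cost function of some class and some set of predicates if and only if
$$m(n)\le m(n+1)\le m(n)\oplus\lfloor m(n)/n\rfloor\qquad\text{for all }n\ge1 .$$
Here $\oplus$ is the natural sum of ordinals, and the quotient extends integer division. We also show that the second inequality can be strict only finitely often. So there is an ordinal $\delta$ such that $m(n+1)=m(n)\oplus\delta$ for all large $n$, and finitely many programs suffice to assemble a classifier that is optimal everywhere. None of the three rates suggested above is possible. For instance, if pairs of predicates can be decided with three mind changes, then $n$ predicates can be decided with $n+1$.

The closest earlier work outside [JMS13] belongs to the theory of bounded queries [GM98]. It includes Beigel's Nonspeedup Theorem [Bei87], the comparison of bounded queries with the difference hierarchy [BGH89], and the study of parity in [BGK+00]. That theory asks many questions about one fixed set, which corresponds to a class with one language. Proposition 3 recalls why no finite saving is possible there; the variety of cost functions appears with larger classes. Parallel learning [KSVW93] deals with several targets rather than with several questions about one target. Jain and Kinber [JK12] measure mind changes against the index of the target, and obtain speed-up phenomena that contrast with our Theorem 9. For procedures that need not be computable, the ordinal cost of a single problem has topological characterisations [LS06,dB13]; see [Mou26] for multivalued problems. The comparison of $n$ problems with one is known in complexity theory as the direct sum question; see for example [BR11]. We know of no earlier determination of the possible growth of mind change complexity with the number of predicates.

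Section 2 fixes the definitions and gives examples. Section 3 proves the inequality (Theorem 5). Section 4 derives the constant marginal cost (Theorem 7) and the optimal classifier (Theorem 9). Section 5 shows that the inequality is the only restriction (Theorem 12). Section 6 compares a task with the parity of its predicates (Theorem 13), and shows that membership predicates always cost $\min(n,k)$ for some $k\le\infty$ (Theorem 14). Section 7 turns to consistent classifiers. There, Theorem 15 closes the gap between $f(n)$ and $3(f(n)+2)$ in [JMS13, Theorem 21], extends that result to arbitrarily slow growth, and shows that optimal classifiers can fail to exist.

## 2 Definitions and examples

### 2.1 General notation and classification

We use the notation of [JMS13]. A *language* is an r.e. subset of $\mathbb N$. A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which all members of $L$ occur. Given a finite sequence $\sigma$ over $\mathbb N\cup\{\#\}$, $\mathrm{cnt}(\sigma)$ is the set of numbers in $\sigma$. We say that $\sigma$ is *for* $L$ if $\mathrm{cnt}(\sigma)\subseteq L$, and *for* a class $\mathcal L$ if it is for a member of $\mathcal L$. Concatenation is written $\diamond$, and $\langle\cdots\rangle$ is a computable coding of finite sequences.

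A *predicate* is a property of languages. Predicates are presented to machines by names, which are fixed once and for all. $\mathrm{In}$ is the set of the predicates $\in_x$, true for the languages that contain $x$, and $\mathrm{Boole}$ is the set of their Boolean combinations. Given a set $P$ of predicates, a *task* of length $n\geq 1$ is a member $\tau$ of $P^n$. The sequence of truth values of $\tau$ for $L$ is called the *answer for* $L$.

A *general $P$-classifier* is a partial function $C$ such that $C(\sigma,\tau)$, when defined for $\tau\in P^n$, belongs to $\{0,1\}^n\cup\{?\}$. It is a *$P$-classifier* if it is partial computable. It *classifies* $\mathcal L$ if, for every task $\tau$, it is defined on all $\sigma$ for $\mathcal L$ and converges to the answer for $L$ on every text for every $L\in\mathcal L$. It is *consistent* on $\mathcal L$ if, whenever $\sigma$ is for $\mathcal L$, $C(\sigma,\tau)$ is the answer for some member of $\mathcal L$ that includes $\mathrm{cnt}(\sigma)$.

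A *mind change* is a step at which $?\neq C(\sigma,\tau)\ne C(\sigma\diamond x,\tau)$. Nothing is gained by returning to ? after an answer has been given, since that answer can be repeated instead. We count mind changes on texts for members of the class.

### 2.2 Ordinals and the cost function

The power of ordinal counters depends on the system of notations [AFS99], so we fix one. Let $\Lambda$ be any nonempty computable well-ordering. Let $\Omega$ be the set of ordinals below $\omega^\Lambda$, written in Cantor normal form with exponents from $\Lambda$. Every recursive ordinal belongs to such a system. Readers interested only in finite bounds can take $\Omega=\mathbb N$.

The *natural sum* $\oplus$ adds Cantor normal forms coefficient by coefficient. It is computable, commutative, associative and strictly increasing in each argument, and the ordinals below $\omega^\beta$ are closed under it. We also use the standard fact that $\gamma_1\oplus\dots\oplus\gamma_n$ is the least ordinal greater than all natural sums obtained by replacing one $\gamma_i$ by a smaller ordinal; see for example [BG08]. If $\alpha=\omega^\beta a+\alpha'$ with $a\in\mathbb N$ and $\alpha'<\omega^\beta$, we call $a$ the *head* and $\alpha'$ the *tail* of $\alpha$ at $\beta$.

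**Definition 1.** Let $C$ classify $\mathcal L$, and let $\alpha\in\Omega$ and $n\ge1$ be given. We say that $C$ *makes at most $\alpha$ mind changes on tasks of length $n$* if there is a partial computable function $F$ into $\Omega$, called a *counter*, with the following properties for all $\tau\in P^n$.

- $F(\sigma,\tau)$ is defined for all $\sigma$ for $\mathcal L$, and $F((),\tau)\le\alpha$.
- If $\sigma\diamond x$ is for $\mathcal L$ then $F(\sigma\diamond x,\tau)\le F(\sigma,\tau)$, and the inequality is strict if this step is a mind change.

We denote by $m_{\mathcal L,P}(n)$, or just $m(n)$, the least $\alpha$ for which such a $P$-classifier exists. If $m(1)$ exists, we call $m$ the *cost function* of $(\mathcal L,P)$.

For finite $\alpha$ this is the usual bound on the number of mind changes. Theorem 5 will show that a cost function is defined for all $n\ge1$.

We now define the quotient of an ordinal by an integer $n\ge1$, by recursion on the number of terms in the Cantor normal form. Set $\lfloor 0/n\rfloor=0$. Write a nonzero ordinal with leading exponent $\beta$ as $\omega^\beta(qn+r)+\alpha'$, where $0\le r<n$ and $\alpha'<\omega^\beta$, and set
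$$\big\lfloor(\omega^\beta(qn+r)+\alpha')/n\big\rfloor=\omega^\beta q+\lfloor\alpha'/(n-r)\rfloor .$$
Informally, the copies of $\omega^\beta$ are dealt to $n$ players. The $r$ players who get an extra copy leave, the others share $\alpha'$ in the same way, and the quotient is the smallest share. Note that $\lfloor\alpha/n\rfloor\le\alpha$ and $\lfloor\alpha/1\rfloor=\alpha$.

Put $\mathrm{next}_n(\alpha)=\alpha\oplus\lfloor\alpha/n\rfloor$. Then $\mathrm{next}_n(0)=0$, and $\alpha<\omega^\beta$ implies $\mathrm{next}_n(\alpha)<\omega^\beta$. Whenever $0\le r<n$ and $\alpha'<\omega^\beta$, including the case $q=r=0$,
$$\mathrm{next}_n\big(\omega^\beta(qn+r)+\alpha'\big)=\omega^\beta\big(q(n+1)+r\big)+\mathrm{next}_{n-r}(\alpha').\tag{1}$$

### 2.3 Illustrative examples

Predicates can share part of their cost.

**Example 2.** *Let $\mathcal L$ be the class of finite sets, and let $P$ consist of the exclusive disjunctions of $\in_0$ and $\in_x$, for $x>0$. Then $m(n)=n+1$. Indeed, the classifier that gives the answer for $\mathrm{cnt}(\sigma)$ reacts to at most $n+1$ numbers. Conversely, on the task given by $x=1,\dots,n$, any successful classifier can be led through the answers for $\emptyset,\{1\},\dots,\{1,\dots,n\}$ and $\{0,\dots,n\}$. So one predicate costs two mind changes, and every further predicate costs one.*

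No such sharing occurs for a single language. The proof is the familiar argument for the Nonspeedup Theorem [Bei87,GM98], applied to mind changes.

**Proposition 3.** *Suppose that $\mathcal L=\{L\}$, that the names of the members of $P$ form an r.e. set, and that $m(1)$ is finite. Then $m(n)=n\cdot m(1)$ for all $n\ge 1$.*

**Proof.** Treating the predicates separately shows that $m(n)\le n\cdot m(1)$. Fix a recursive text $t$ for $L$, and a classifier $C$ that makes at most $m(n+1)$ mind changes on tasks of length $n+1$. For every $p\in P$ there is $\tau\in P^n$ such that $C$ makes at least $m(n)$ mind changes on $t$ and $p\diamond\tau$. Otherwise, fixing $p$ and simulating $C$ on $t$ would solve all tasks of length $n$ with fewer than $m(n)$ mind changes.

Given $p$, search for such a $\tau$ and for a point of $t$ at which $C$ has given an answer and made $m(n)$ mind changes. Copy the first component of the answers of $C$ from that point on. This shows that $m(1)\le m(n+1)-m(n)$, and the result follows. □

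## 3 Tasks of length $n$ versus tasks of length $n+1$

A task of length $n+1$ has $n+1$ subtasks of length $n$, and any change of its answer is visible in all but at most one of them. For finite bounds this leads to an averaging argument of the kind familiar from Han's inequality [Han78]. Ordinal counters cannot be averaged, because a counter that gives up one copy of $\omega^\beta$ may choose an arbitrary new tail. The next lemma deals with this.

An *$(n,\alpha)$-run* is a sequence $(c_0,\dots,c_s)$ of $(n+1)$-tuples over $\Omega$ such that $c_0=(\alpha,\dots,\alpha)$ and, for every $j<s$, we have $c_{j+1}(i)\le c_j(i)$ for all $i$, with equality for at most one $i$.

**Lemma 4.** *There are functions $R_{n,\alpha}$ from $(n,\alpha)$-runs into $\Omega$, computable uniformly in $n\ge1$ and $\alpha\in\Omega$, such that $R_{n,\alpha}(c_0)=\mathrm{next}_n(\alpha)$ and the value strictly decreases whenever a run is extended.*

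**Proof.** We use recursion on the number of terms of $\alpha$, for all $n$ together. If $\alpha=0$ then $(c_0)$ is the only run, and we give it the value 0.

Otherwise write $\alpha=\omega^\beta(qn+r)+\alpha'$, where $\beta$ is the leading exponent, $0\le r<n$ and $\alpha'<\omega^\beta$. Heads and tails are taken at $\beta$. Given a run $(c_0,\dots,c_s)$, let $H_j$ be the sum of the heads in $c_j$, and call $\ell_j=\lfloor H_j/n\rfloor$ the *level* of $c_j$. Heads, and hence levels, never increase. Since $H_0=(n+1)(qn+r)$, we have
$$\ell_0=q(n+1)+r\qquad\text{and}\qquad H_0-n\ell_0=r .$$

Let $u$ be least with $\ell_u=\ell_s$. For $u\le j\le s$, let $U_j$ be the set of coordinates that have the same head in $c_j$ as in $c_u$. These sets shrink as $j$ grows. The number of coordinates outside $U_j$ is at most $H_u-H_j\le H_u-n\ell_u\le n-1$. Hence $|U_j|\ge2$, and if $u=0$ then $|U_j|\ge n-r+1$. From $c_j$ to $c_{j+1}$, no coordinate in $U_{j+1}$ increases its tail, and at most one keeps it.

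We set $R_{n,\alpha}(c_0,\dots,c_s)=\omega^\beta\ell_s+\xi$, where $\xi<\omega^\beta$ is defined by cases.

*Case 1: $u>0$.* Let $\xi$ be the natural sum of the tails of $c_s(i)$ for $i\in U_s$. At a step that preserves the level, at least two coordinates remain and at least one of them lowers its tail. So $\xi$ strictly decreases.

*Case 2: $u=0$.* For $j\le s$, let $d_j$ list, in nonincreasing order and with multiplicities, the $n-r+1$ largest tails of $c_j(i)$ for $i\in U_j$. We claim that $(d_0,\dots,d_s)$ is an $(n-r,\alpha')$-run.

Clearly $d_0=(\alpha',\dots,\alpha')$, and $d_{j+1}\le d_j$ coordinatewise. Suppose that the $k$th largest tail has the same value $z$ at times $j$ and $j+1$. At least $k$ members of $U_{j+1}$ have new tail at least $z$, and at most $k-1$ members of $U_j$ have old tail greater than $z$. So some member $i^*$ of $U_{j+1}$ has old and new tail equal to $z$. It is the only member of $U_{j+1}$ that keeps its tail. Therefore the other members with new tail at least $z$ have old tail greater than $z$, and there are at least $k-1$ of them. Thus exactly $k-1$ members of $U_j$ have a greater old tail than $i^*$. Since $i^*$ does not depend on $k$, this determines $k$, which proves the claim.

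Let $\xi=R_{n-r,\alpha'}(d_0,\dots,d_s)$. Then $\xi\le\mathrm{next}_{n-r}(\alpha')<\omega^\beta$, and $\xi$ strictly decreases at every step that preserves the level.

A step that lowers the level also lowers the value of $R_{n,\alpha}$, because $\xi$ is always below $\omega^\beta$. Finally, the initial value is $\omega^\beta\ell_0+\mathrm{next}_{n-r}(\alpha')$, which is $\mathrm{next}_n(\alpha)$ by (1). □

The bound in the following theorem is optimal for all values of $n$ and $m(n)$, as Section 5 will show.

**Theorem 5.** *Suppose that a $P$-classifier classifies $\mathcal L$ making at most $\alpha$ mind changes on tasks of length $n$. Then some $P$-classifier classifies $\mathcal L$ making at most $\mathrm{next}_n(\alpha)$ mind changes on tasks of length $n+1$. The new classifier and counter are obtained effectively from $n$, $\alpha$ and the old ones. Consequently, every cost function is total and satisfies*
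$$m(n)\le m(n+1)\le m(n)\oplus\lfloor m(n)/n\rfloor .$$

**Proof.** Let $C$ be the given classifier and $F$ its counter. The new classifier $C'$ copies $C$ on tasks whose length is not $n+1$. Let $\tau\in P^{n+1}$ be given. For a sequence $v$ of length $n+1$, let $v^i$ denote $v$ with its $i$th member deleted.

Say that $v\in\{0,1\}^{n+1}$ is *endorsed* at $\sigma$ if $C(\sigma,\tau^i)=v^i$ for all $i$. As $n\ge1$, at most one $v$ is endorsed at $\sigma$. Let $C'(\sigma,\tau)$ be the sequence most recently endorsed at an initial segment of $\sigma$, including $\sigma$ itself, and let it be ? if there is none. On a text for $L\in\mathcal L$, the answer for $L$ is endorsed from some point on. Hence $C'$ classifies $\mathcal L$.

Let $\sigma$ be for $\mathcal L$. If $C'$ has not yet answered, let its counter be $\mathrm{next}_n(\alpha)$. Otherwise, let $\sigma_0$ be the initial segment of $\sigma$ at which $C'$ first answers, and let $\sigma_1,\dots,\sigma_s$ be those at which it adopts a new answer. Put $c_0=(\alpha,\dots,\alpha)$ and $c_j(i)=F(\sigma_j,\tau^i)$ for $1\le j\le s$.

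The sequences endorsed at $\sigma_j$ and $\sigma_{j+1}$ differ in some position $i_0$. For all $i\ne i_0$, the answers $C(\sigma_j,\tau^i)$ and $C(\sigma_{j+1},\tau^i)$ are then distinct and different from ?, so $F(\sigma_{j+1},\tau^i)<F(\sigma_j,\tau^i)\le\alpha$. Thus $(c_0,\dots,c_s)$ is an $(n,\alpha)$-run. By Lemma 4, taking $R_{n,\alpha}(c_0,\dots,c_s)$ as the value at $\sigma$ defines a counter for $C'$ as required.

The inequality $m(n)\le m(n+1)$ holds because a task can be lengthened by repeating one of its predicates. □

## 4 The cost of long tasks

We first show that the upper bound of Theorem 5 is attained almost everywhere, whatever the class.

**Lemma 6.** *Suppose that ordinals $\alpha_n\in\Omega$ are defined and satisfy $\alpha_{n+1}\le\mathrm{next}_n(\alpha_n)$ for all large $n$. Then there is $\delta\in\Omega$ such that for all large $n$, $\lfloor\alpha_n/n\rfloor=\delta$ and $\alpha_{n+1}=\alpha_n\oplus\delta=\mathrm{next}_n(\alpha_n)$.*

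**Proof.** Consider only those $n$ from which the hypothesis holds. If some $\alpha_n$ is 0 then so are all later ones, and $\delta=0$ works. Otherwise the leading exponents do not increase, so they are eventually equal to some $\beta$. We argue by induction on $\beta$.

For large $n$, write $\alpha_n=\omega^\beta(q_nn+r_n)+\alpha'_n$ with $0\le r_n<n$ and $\alpha_n'<\omega^\beta$. By (1),
$$q_{n+1}(n+1)+r_{n+1}\le q_n(n+1)+r_n .$$
So the pairs $(q_n,r_n)$ are lexicographically nonincreasing, and are eventually equal to some $(q,r)$. From then on, $\alpha_{n+1}$ and $\mathrm{next}_n(\alpha_n)$ have the same head, and (1) yields $\alpha'_{n+1}\le\mathrm{next}_{n-r}(\alpha'_n)$.

The sequence $\gamma_k=\alpha'_{k+r}$ therefore satisfies the hypothesis of the lemma, and lies below $\omega^\beta$. By the zero case or the induction hypothesis, there is $\delta'$ such that $\lfloor\alpha'_n/(n-r)\rfloor=\delta'$ and $\alpha'_{n+1}=\alpha'_n\oplus\delta'$ for all large $n$. Take $\delta=\omega^\beta q+\delta'$. □

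**Theorem 7.** *For every cost function $m$ there is an ordinal $\delta$ such that $m(n+1)=m(n)\oplus\delta$ for all large $n$. In particular, $m$ is computable.*

**Proof.** Combine Theorem 5 and Lemma 6. □

We call $\delta$ the *marginal cost*. For finite bounds it is an integer, and a saving at one length carries over to all greater lengths.

**Corollary 8.** *Suppose that $m(1)$ is finite.*

1. *If $m(k)=qk+r$ with $0\le r<k$, then $m(n)\le qn+r$ for all $n\ge k$.*
2. *The marginal cost is $d=\min_k\lfloor m(k)/k\rfloor$, and there is $c\in\mathbb N$ such that $m(n)=dn+c$ for all large $n$.*

**Proof.** Write $m(n)=q_nn+r_n$ with $0\le r_n<n$. As in the proof of Lemma 6, the pairs $(q_n,r_n)$ are lexicographically nonincreasing, now for all $n\geq 1$. Both parts follow. □

Thus if tasks of some length $k$ can be solved with $qk-1$ mind changes, the marginal cost is at most $q-1$. Saving one mind change at one length saves one on every predicate, up to an additive constant.

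Definition 1 lets the classifier depend on $n$ in a noneffective way. The next result shows that this freedom is never needed.

**Theorem 9.** *Let $m$ be the cost function of $(\mathcal L,P)$. There is one $P$-classifier, with one counter, that classifies $\mathcal L$ and, for every $n\ge1$, makes at most $m(n)$ mind changes on tasks of length $n$.*

**Proof.** By Theorem 5 and Lemma 6, there is $N$ such that $m(n+1)=\mathrm{next}_n(m(n))$ for all $n\ge N$. Fix optimal classifiers and counters for the lengths $1,\dots,N$, and use them on tasks of these lengths. On a task of length $n>N$, apply the effective construction of Theorem 5 $n-N$ times, starting from length $N$, and run the resulting classifier and counter. By the choice of $N$, the bound obtained is $m(n)$. □

## 5 Which functions are cost functions

To prove the converse of Theorem 5, we distribute a prescribed cost among $n$ predicates in such a way that no smaller group of them receives too much. The first lemma splits off the smallest share.

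**Lemma 10.** *From $n\ge1$ and $\gamma\in\Omega$, one can compute an ordinal $\mathrm{prev}_n(\gamma)$ such that*

- *(a) $\gamma=\mathrm{prev}_n(\gamma)\oplus\lfloor\gamma/(n+1)\rfloor$;*
- *(b) $\lfloor\gamma/(n+1)\rfloor\le\lfloor\mathrm{prev}_n(\gamma)/n\rfloor$;*
- *(c) for all $\alpha$, if $\gamma\le\mathrm{next}_n(\alpha)$ then $\mathrm{prev}_n(\gamma)\le\alpha$.*

**Proof.** We use recursion on the number of terms of $\gamma$, with $\mathrm{prev}_n(0)=0$. Let $\gamma=\omega^\beta(q(n+1)+r)+\gamma'$, where $\beta$ is the leading exponent, $0\le r\le n$ and $\gamma'<\omega^\beta$. Then $\lfloor\gamma/(n+1)\rfloor=\omega^\beta q+\lfloor\gamma'/(n-r+1)\rfloor$. Set
$$\mathrm{prev}_n(\gamma)=\begin{cases}\omega^\beta(qn+n)&\text{if }r=n,\\ \omega^\beta(qn+r)+\mathrm{prev}_{n-r}(\gamma')&\text{if }r<n.\end{cases}$$
If $r=n$ then the two sides of (b) are $\omega^\beta q+\gamma'$ and $\omega^\beta(q+1)$, and (a) and (b) hold. If $r<n$ then (a) and (b) follow from the same statements for $n-r$ and $\gamma'$.

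For (c), let $\alpha<\mathrm{prev}_n(\gamma)$; we show that $\mathrm{next}_n(\alpha)<\gamma$. Write $\alpha=\omega^\beta a+\alpha'$ with $\alpha'<\omega^\beta$, so that $a\le qn+r$.

- If $a<qn+r$ then $\lfloor a/n\rfloor\le q$. The head $a+\lfloor a/n\rfloor$ of $\mathrm{next}_n(\alpha)$ is then smaller than the head $q(n+1)+r$ of $\gamma$.
- If $a=qn+r$ then $r<n$ and $\alpha'<\mathrm{prev}_{n-r}(\gamma')$. By induction $\mathrm{next}_{n-r}(\alpha')<\gamma'$, and (1) gives $\mathrm{next}_n(\alpha)<\gamma$. □

Call a function $f$ from the positive integers into $\Omega$ *admissible* if $f(n)\le f(n+1)\le\mathrm{next}_n(f(n))$ for all $n$.

**Lemma 11.** *Let $f$ be admissible. From $n\ge1$ and $\gamma\le f(n)$, one can compute ordinals $g_1,\dots,g_n\ge\lfloor\gamma/n\rfloor$ with natural sum $\gamma$ such that for $1\le j\le n$, any $j$ of them have natural sum at most $f(j)$.*

**Proof.** For $n=1$ take $g_1=\gamma$. Now let $\gamma\le f(n+1)$. By admissibility and Lemma 10(c), $\mathrm{prev}_n(\gamma)\le f(n)$. Let $g_1,\dots,g_n$ be obtained recursively from $n$ and $\mathrm{prev}_n(\gamma)$, and put $g_{n+1}=\lfloor\gamma/(n+1)\rfloor$. The natural sum of all $n+1$ ordinals is $\gamma$ by Lemma 10(a), and $g_{n+1}$ is least among them by Lemma 10(b). In a selection of $j\le n$ of them that contains $g_{n+1}$, we can replace $g_{n+1}$ by an unused $g_i$ without lowering the sum. So every such sum is at most $f(j)$. □

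We can now state the characterisation. One set of predicates serves for all functions.

**Theorem 12.** *A function $f$ from the positive integers into $\Omega$ is a cost function if and only if*
$$f(n)\le f(n+1)\le f(n)\oplus\lfloor f(n)/n\rfloor\qquad\text{for all }n\ge1 .$$
*In particular, a function into $\mathbb N$ is a cost function if and only if $f(n)$ is nondecreasing and $f(n)/n$ is nonincreasing. Moreover, there is a fixed set $P$ of predicates such that every cost function is $m_{\mathcal L,P}$ for some class $\mathcal L$ of finite languages.*

**Proof.** Necessity is Theorem 5. For sufficiency, let $P=\{\pi_1,\pi_2,\dots\}$, where $\pi_i$ is true for $L$ iff $\{x\mid\langle i,x\rangle\in L\}$ is finite and of odd cardinality. Let $f$ be admissible. By Lemma 6, $f$ is computable. So we can compute from $n$ the ordinals $g_{n,1},\dots,g_{n,n}$ that Lemma 11 provides for $\gamma=f(n)$.

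Identify finite sequences over $\Omega$ with their codes. Let $n\ge1$ and, for $1\le i\le n$, let $\rho_i$ be a strictly decreasing, possibly empty, sequence of ordinals below $g_{n,i}$. Put
$$L(n,\rho_1,\dots,\rho_n)=\{\langle0,n\rangle\}\cup\{\langle i,\rho\rangle\mid1\le i\le n,\ \rho\text{ is a nonempty initial segment of }\rho_i\}.$$
Let $\mathcal L$ consist of all these languages. For such a language $L$, let $w_i(L)$ be the last member of $\rho_i$, or $g_{n,i}$ if $\rho_i$ is empty. Put $w(L)=w_1(L)\oplus\dots\oplus w_n(L)$.

We first show that $m(j)\le f(j)$. On a task $\tau$ of length $j$, the classifier outputs ?, with counter $f(j)$, until a number $\langle0,n\rangle$ appears. Afterwards it gives the answer for $L=L(n,\rho_1,\dots,\rho_n)$, where $\rho_i$ is the longest $\rho$ such that $\langle i,\rho\rangle$ has appeared, and is empty if there is none. Its counter is the natural sum of the $w_i(L)$ over those $i\le n$ for which $\pi_i$ occurs in $\tau$. There are at most $j$ such $i$, so the counter is at most $f(j)$, by Lemma 11 and the monotonicity of $f$. The counter never increases. A mind change requires that one of the relevant $\rho_i$ grows, and this lowers the counter. The classifier clearly converges to the right answer.

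We now show that $m(n)\ge f(n)$. Let $C$ classify $\mathcal L$ with counter $F$ on tasks of length $n$, and put $\tau=(\pi_1,\dots,\pi_n)$. We prove the following by induction on $w(L)$, for the members $L$ of $\mathcal L$ that contain $\langle0,n\rangle$:

> if $\sigma$ is for $L$ and $C(\sigma,\tau)$ is the answer for $L$, then $F(\sigma,\tau)\ge w(L)$.

Let $i\le n$ and $\xi<w_i(L)$ be given, and obtain $L'$ from $L$ by appending $\xi$ to $\rho_i$. Then $L\subset L'\in\mathcal L$, and $\pi_i$ distinguishes $L$ from $L'$. Some extension $\sigma'$ of $\sigma$ is for $L'$ and makes $C$ give the answer for $L'$. Hence $F(\sigma,\tau)>F(\sigma',\tau)\ge w(L')$. As $w(L)$ is the least ordinal greater than all these $w(L')$, the statement follows.

Applied to $L=\{\langle0,n\rangle\}$, it yields $F((),\tau)\ge w(L)=f(n)$. □

The lower bound makes no use of computability, and the proof of Theorem 5 uses it only in order to preserve it. So the same functions occur for general classifiers with arbitrary counters into $\Omega$. If $f$ takes finite values then only finitely many sequences $\rho$ are used, and each $\pi_i$ can be replaced by a member of $\mathrm{Boole}$.

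Theorem 5 is indeed optimal for all $n$ and $\alpha$. To see this, put $f(n)=\alpha$, $f(j+1)=\mathrm{next}_j(f(j))$ for $j\ge n$, and $f(j)=\mathrm{prev}_j(f(j+1))$ for $j<n$. This function is admissible by parts (a) and (b) of Lemma 10.

Cost functions need not be concave: $2,4,4,5,6,7,\dots$ is one. A transfinite example is $f(n)=\omega\cdot(n+1)+4(n-1)$. It meets the bound of Theorem 5 for all $n\ge2$, and its marginal cost is $\omega+4$.

## 6 Multiclassification versus parity

Throughout this section, $m(1)$ is finite. Let $P_n$ be the set of exclusive disjunctions of between 1 and $n$ members of $P$, each named by the list of these members. Let $\mathrm{odd}(n)=m_{\mathcal L,P_n}(1)$ be the cost of deciding *one* such predicate. Clearly $\mathrm{odd}(n)\le m(n)$. For queries to a fixed r.e. or semirecursive set, parity is known to be hard [BGK+00]. We show that for every class and all predicates, this single bit costs as much as the whole task, up to an additive constant.

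We use the sunflower lemma of Erdős and Rado [ER60]: among more than $h!\,n^h$ distinct sets of cardinality at most $h$, there are $n+1$ whose pairwise intersections are all the same set.

**Theorem 13.** *If $d$ is the marginal cost, then $dn\le\mathrm{odd}(n)\le m(n)$ for all $n\ge1$. Hence $m(n)-\mathrm{odd}(n)$ is bounded.*

**Proof.** Fix $n$, put $h=\mathrm{odd}(n)$, and let $D$ be a $P_n$-classifier that witnesses this value. Consider a task $\tau=(p_1,\dots,p_N)$ over $P$, of any length $N$. Say that $v\in\{0,1\}^N$ is *endorsed* at $\sigma$ if for every $J\subseteq\{1,\dots,N\}$ with $1\le|J|\le n$, the output of $D$ on $\sigma$ and the exclusive disjunction of $(p_i)_{i\in J}$ is $\sum_{i\in J}v(i)\bmod2$. Let $C$ output the most recently endorsed sequence, and ? if there is none. Then $C$ classifies $\mathcal L$.

Fix a text for a member of $\mathcal L$. Let $S_i$ be the set of those mind changes of $C$ on $\tau$ at which the $i$th truth value changes. Every mind change belongs to some $S_i$. A mind change that alters the parity on $J$ forces a mind change of $D$ between the two endorsements involved. Therefore:

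> $(*)$ if $1\le|J|\le n$, then at most $h$ mind changes belong to $S_i$ for an odd number of $i\in J$.

In particular, $|S_i|\le h$ for all $i$.

Suppose for a contradiction that $h<dn$, so that $d\ge1$. Choose a sequence $S_{i_1},\dots,S_{i_s}$, as long as possible, in which every set has at least $d$ members outside the union of its predecessors. These sets are distinct.

If $s>h!\,n^h$ then $n+1$ of them have a common pairwise intersection $K$. Discard the earliest of these sets, which includes $K$. Each of the other $n$ has at least $d$ members outside $K$, and each such member lies in exactly one of the $n$ sets. By $(*)$ we get $dn\le h$, which is false. Hence $s\le h!\,n^h$.

By maximality, every $S_i$ has at most $d-1$ members outside $S_{i_1}\cup\dots\cup S_{i_s}$. So $m(N)\le h\cdot h!\,n^h+(d-1)N$ for all $N$, contradicting Corollary 8. The last assertion of the theorem also follows from that corollary. □

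For membership predicates the two costs coincide, and only the simplest admissible functions remain.

**Theorem 14.** *Let $P=\mathrm{In}$. For every class $\mathcal L$ there is $k\in\mathbb N\cup\{\infty\}$ such that*
$$\mathrm{odd}(n)=m(n)=\min(n,k)\qquad\text{for all }n\ge1 .$$
*If $k$ is finite, then some $\mathrm{Boole}$-classifier classifies $\mathcal L$ making at most $k$ mind changes on all tasks, and all members of $\mathcal L$ are recursive.*

**Proof.** Let $k=\sup_n m(n)$. Giving the answer for $\mathrm{cnt}(\sigma)$ shows that $m(n)\le n$. So $\mathrm{odd}(n)\le m(n)\le\min(n,k)$.

Fix $n$, and define $h$ and $C$ as in the previous proof, with one more condition, borrowed from [JMS13, Theorem 20]: a sequence is endorsed at $\sigma$ only if it is the answer for $\mathrm{cnt}(\sigma)$. Then $C$ still classifies $\mathcal L$ and $(*)$ still holds. Truth values now change only from 0 to 1, so every $S_i$ has at most one member.

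Suppose that $h<n$. If $C$ made $h+1$ mind changes on some task, then choosing one index $i$ for each of them would give a set $J$ that violates $(*)$. So $C$ makes at most $h$ mind changes on all tasks, and $k\le h$. Thus $\mathrm{odd}(n)\ge\min(n,k)$ in every case.

If $k$ is finite, take $n=k+1$. A task over $\mathrm{Boole}$ is solved by running $C$ on the membership predicates that occur in it. Finally, for $L\in\mathcal L$, Proposition 3 forces $m_{\{L\},\mathrm{In}}(1)=0$. Running a witnessing classifier on a recursive text for $L$ decides $L$. □

All values of $k$ occur. For finite $k$, take the chain $\{0\},\{0,1\},\dots,\{0,\dots,k\}$ of [JMS13, Theorem 19]. For $k=\infty$, take the finite sets. The theorem also gives a local test for the constant bounds studied in [JMS13]: all Boolean tasks can be solved with $k$ mind changes as soon as the parity of any $k+1$ or fewer memberships can.

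## 7 Consistent versus unconstrained classification

The classifiers of Sections 3 and 6 keep an old answer until a new one is endorsed. A consistent classifier cannot always wait, and we now show that both Theorem 7 and Theorem 9 fail for consistent classifiers, already for membership predicates.

The alternation between zero and nonzero answers in the proof comes from [JMS13, Theorem 21], and the recording of computation times in the data comes from [JMS13, Theorem 11]. What has to be added is a way of keeping the cost constant on all tasks that are too short to see the alternation.

**Theorem 15.** *Let $f$ be a nondecreasing function from the positive integers into $\mathbb N$, not necessarily computable, with $f(1)\ge4$. There are classes $\mathcal L$ and $\mathcal L'$ of finite languages with the following properties.*

1. *Some consistent $\mathrm{In}$-classifier classifies $\mathcal L$ making, for every $n$, at most $f(n)$ mind changes on tasks of length $n$. Every consistent $\mathrm{In}$-classifier that classifies $\mathcal L$ makes, for every $n$, at least $f(n)$ mind changes on some task of length $n$.*
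2. *For every $N$, some consistent $\mathrm{In}$-classifier classifies $\mathcal L'$ making at most 4 mind changes on tasks of length at most $N$. Every consistent $\mathrm{In}$-classifier that classifies $\mathcal L'$ makes, for all large $n$, at least $f(n)$ mind changes on some task of length $n$.*

**Proof.** Let $(C_e)_{e\in\mathbb N}$ be an effective list of the $\mathrm{In}$-classifiers. A *block* is a triple $b=(e,n,k)$ with $n,k\ge1$. Fix distinct numbers $x_{b,i}$, $y_{b,s,w}$ and $z_{b,E,u}$, where $i<n$, $s,w,u\in\mathbb N$ and $E$ is a finite set, such that the numbers and their indices can be computed from each other. We write $x_i$ for $x_{b,i}$ when $b$ is understood, and put $\tau_b=(\in_{x_0},\dots,\in_{x_{n-1}})$. A task *mentions* $v$ if $\in_v$ occurs in it.

*The classes.* For each block $b$, run the following procedure. Search by dovetailing for $p$ such that $C_e(\#^p,\tau_b)$ consists of 0's only. If $p$ is found, put $\sigma_0=\#^p$ and execute stages $s=1,\dots,k$.

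> Stage $s$
>
> 1. Let $w$ be the number of steps that the procedure has used so far. Call $y_s=y_{b,s,w}$ the $s$th *marker*. Put $Y_s=\{y_1,\dots,y_s\}$ and $\sigma_s=\sigma_{s-1}\diamond y_s$.
> 2. If $s$ is odd, the *cores* of stage $s$ are the sets $Y_s\cup\{x_i\}$ for $i<n$. If $s$ is even, the only core of stage $s$ is $Y_s$.
> 3. Compute $C_e(\sigma_s,\tau_b)$. The stage finishes only if this computation halts with the answer for a core of stage $s$.
>
> End stage $s$

One can decide whether $y_{b,s,w}$ is a marker by simulating the procedure up to step $w$. Let $\mathcal L_b$ consist of the following languages.

- For every stage $s<k$ that starts, the sets $E\cup\{z_{b,E,u}\}$, where $E$ is a core of stage $s$ and $u\in\mathbb N$.
- If stage $k$ starts, the cores of stage $k$.
- If stage $k$ finishes, one *extra* language. It is $Y_k\cup\{x_0\}$ if $k$ is even, and $Y_k\cup\{z_{b,Y_k,0}\}$ if $k$ is odd.

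Let $\mathcal L$ consist of $\emptyset$ and the members of $\mathcal L_b$ for all blocks $b=(e,n,f(n)-1)$. Define $\mathcal L'$ in the same way, using only the blocks with $e\le n$.

The *body* of a language in $\mathcal L_b$ is what remains after its $z$-number, if any, is removed. We note two facts.

- (A) A $z$-number that occurs in a language of $\mathcal L_b$ determines that language effectively.
- (B) Let $E$ be a core, or a body that contains some $x_i$. For every task, some language in $\mathcal L_b$ includes $E$ and has the same answer as $E$.

For (B), either $E$ is itself in $\mathcal L_b$, or we can add a number $z_{b,E,u}$ that the task does not mention.

*The lower bounds.* Let $C_e$ be consistent on one of the two classes and classify it. Let $b=(e,n,k)$ be a block used in that class. Since $C_e$ classifies $\emptyset$, the search for $p$ succeeds.

Suppose that some stage $s$ starts and does not finish. Then the languages that contain $y_s$ are exactly those whose body is a core of stage $s$, and $\sigma_s$ is for them. By consistency, $C_e(\sigma_s,\tau_b)$ is the answer for such a core, a contradiction. Hence all stages finish.

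The answers of $C_e$ on $\sigma_0,\dots,\sigma_k$ are therefore alternately zero and nonzero, and the last one differs from the answer for the extra language. On a text for that language which extends $\sigma_k$, $C_e$ makes at least $k+1=f(n)$ mind changes on $\tau_b$. This applies to all $n$ for $\mathcal L$, and to all $n\ge e$ for $\mathcal L'$.

*The classifier for part 1.* Define $C(\sigma,\tau)$ as follows. If $\mathrm{cnt}(\sigma)=\emptyset$, give the answer for $\emptyset$. If a $z$-number has appeared, give the answer for the language it determines.

Otherwise the data determine a block $b=(e,n,k)$. Let $s_\tau$ be the least odd number such that $\tau$ mentions no marker $y_j$ of $b$ with $j>s_\tau+1$. Let $s$ be the maximum of $s_\tau$ and the indices of the markers in $\sigma$. Either $s_\tau=1$ or $\tau$ mentions a marker of index at least $s_\tau$. So if $\sigma$ is for $\mathcal L_b$, then stage $s$ starts and $Y_s$ can be computed. Let $i_\tau$ be the least $i<n$ such that $\tau$ does not mention $x_i$, or 0 if there is none. Give the answer for
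$$E=\begin{cases}Y_s\cup\{x_i\}&\text{if }x_i\text{ occurs in }\sigma,\\ Y_s\cup\{x_{i_\tau}\}&\text{if no }x\text{-number occurs in }\sigma\text{ and }s\text{ is odd},\\ Y_s&\text{otherwise.}\end{cases}$$

We check consistency. We have $\mathrm{cnt}(\sigma)\subseteq E$, so (B) applies if $E$ is a core. The only other possibility is that some $x_i$ occurs in $\sigma$ and $s$ is even. Then $s>s_\tau$, so $y_s$ occurs in $\sigma$ and $\tau$ mentions no later marker of $b$. Any language in $\mathcal L_b$ that includes $\mathrm{cnt}(\sigma)$ has a body $Y_j\cup\{x_i\}$ with $j\ge s$. This body has the same answer as $E$, and (B) applies to it.

By (A), $C$ converges correctly on the languages with a $z$-number. Every other member of $\mathcal L_b$ is of the form $Y_k\cup\{x_i\}$, or is $Y_k$ with $k$ even. On a text for such a language, eventually $s=k$ and $E$ is the language itself.

Now consider a text for a member of $\mathcal L_b$ whose last marker is $y_j$. The answer can change only when the first number appears, when $s$ increases later on, when an $x$-number appears, or when a $z$-number appears. There are at most $j-1$ increases of $s$. If $j<k$, this gives at most $j+2\le k+1$ mind changes. If $j=k$, the language does not contain both an $x$-number and a $z$-number, so there are again at most $k+1$. As $k+1=f(n)$ and $f$ is nondecreasing, this settles the tasks of length at least $n$.

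If $\tau$ has length less than $n$, then it does not mention $x_{i_\tau}$. The answer then depends on $s$ only through whether $s>s_\tau$. So at most one increase of $s$ causes a mind change, and there are at most 4 mind changes in total. Since $f(1)\ge4$, part 1 is proved.

*The classifiers for part 2.* The verification above took place within a single block, so it applies to $\mathcal L'$ as well. Fix $N$. On blocks with $n>N$ we use $C$, which makes at most 4 mind changes on tasks of length at most $N$.

Only finitely many blocks of $\mathcal L'$ have $n\le N$. For each of them, we store in the program the finite list of its bodies and, if some stage starts, one core of the last stage that starts. On nonempty data from such a block, proceed as follows.

- If a $z$-number has appeared, give the answer for the language it determines.
- Otherwise, if some $x_i$ has appeared, give the answer for the largest body that contains $x_i$. These bodies form a chain.
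- Otherwise, give the answer for the stored core.

In each case the chosen set includes the data, so the classifier is consistent by (A) and (B). A language without a $z$-number is either the largest body that contains its $x$-number, or the only core of stage $k$. So the classifier converges correctly. On these blocks it makes at most 3 mind changes on any task. □

## 8 Conclusion

The cost of multiclassification is governed by one inequality between consecutive lengths of tasks. Together with monotonicity, it characterises the cost functions, for finite and for ordinal bounds. As the inequality can be strict only finitely often, every cost function has a constant marginal cost and is attained by a single classifier. When the bounds are finite, the parity of the predicates already accounts for the whole marginal cost. These results rest on the classifier's freedom to postpone a mind change until all subtasks agree. Under consistency that freedom is lost, and every nondecreasing rate of growth occurs.

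We have not determined which functions with $f(1)<4$ are costs of consistent classification, nor whether Theorem 13 extends to transfinite bounds.
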